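\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\title{The instability sets of rational families of stencil absolute value
equations are the effectively closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A_N$ and $B_N$ be the matrices of two finite-difference stencils on a
grid with $N$ points in each direction. We call the absolute value equation
(AVE) $A_Nx-B_N|x|=b$ stable if its optimal error constant stays bounded as
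$N\to\infty$. We determine which sets of perturbations can destroy this
property. For affine families of stencils with rational coefficients and a
parameter $\epsilon\in[0,1]^k$, the possible sets of unstable parameters are
exactly the effectively closed sets, that is, the sets obtained by removing an
algorithmically listed union of rational open boxes. Every such set already
occurs for AVEs that come from linear complementarity problems with a scalar
stencil on $\Z^3$, positive definite matrices and skew-symmetric perturbations.
In particular, the possible perturbation radii are exactly the lower
semicomputable numbers in $(0,1]$, so the radius can be uncomputable. The same
conclusions hold for the error and perturbation constants of Chen and Xiang.
The stencils that we construct are very wide.
\end{abstract}

\section{Introduction}

This paper concerns the general absolute value equation (AVE)
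\begin{equation}\label{ave}
Ax-B|x|=b,
\end{equation}
with real square matrices $A,B$ and the absolute value taken componentwise; see
Rohn \cite{Rohn} and, for $B=I$, Mangasarian and Meyer \cite{MM}. Its main
source is the linear complementarity problem (LCP)
\begin{equation}\label{lcp}
z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0,
\end{equation}
which the substitution $z=|x|+x$, $Mz+q=|x|-x$ turns into (\ref{ave}) with
\begin{equation}\label{pair}
A=I+M,\qquad B=I-M,\qquad b=-q.
\end{equation}

Let $D$ range over the diagonal matrices with entries in $[-1,1]$. The AVE
(\ref{ave}) has a unique solution $x^*$ for every $b$ exactly when all matrices
$A-BD$ are nonsingular \cite{WS}. In that case Wu and Li \cite{WL}, following
Chen and Xiang \cite{CX06} and Zamani and Hlad\'{\i}k \cite{ZH}, proved
\begin{equation}\label{eb}
\|x-x^*\|\le\oa\,\|Ax-B|x|-b\|,\qquad \oa=\max_D\|(A-BD)^{-1}\|.
\end{equation}
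The constant in their perturbation bound is $\oa$ for the perturbed matrices.
They estimate $\oa$ under sufficient conditions such as $\rho(|A^{-1}B|)<1$ or
$\sigma_{\max}(A^{-1}B)<1$. In their experiments, a stencil is perturbed by
$\epsilon$ times a fixed stencil, and the bounds change little when the grid is
enlarged. This raises a basic question. \emph{Without restrictions on the type
of matrix, what can be said about the set of $\epsilon$ for which the error
bound is independent of the grid?} A test based on the Fourier symbol would
give finitely many intervals with algebraic endpoints. We show that the only
general restriction on this set comes from computability theory.

For a single matrix, recognizing a $P$-matrix is co-NP-complete \cite{Coxson},
and computing $\oa$ in the $1$-norm is NP-hard \cite{ZH}. These results do not
address uniformity in the grid. The closest results that we know come from
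other fields. For switched linear systems, the stability region need not be
semialgebraic \cite{Koz}, and boundedness is undecidable \cite{BT}. For quantum
spin systems, the spectral gap is undecidable \cite{CPW}, phase diagrams can be
uncomputable \cite{BCW}, and a phase transition can occur at Chaitin's constant
\cite{PLC}. Those Hamiltonians act on spaces whose dimension is exponential in
the number of grid points, whereas our equations have one real unknown per grid
point. The form of our main statement is modelled on the characterization of
entropies of tiling systems by Hochman and Meyerovitch \cite{HM}.

Our results are as follows.
\begin{itemize}
\item For constant-coefficient stencils on cubes with zero boundary values,
$1/\oa$ converges at an explicit rate as the grid grows. Hence $\oa$ is either
eventually bounded or grows at least linearly, and the first case can always be
certified on one finite grid (Theorem 2.1).
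\item For affine families with rational coefficients, the sets of parameters
$\epsilon\in[0,1]^k$ at which the second case occurs are exactly the
effectively closed sets. All of them occur for positive definite LCPs with
scalar stencils on $\Z^3$, and for positive semidefinite $P$-matrix LCPs with
block stencils on $\Z^2$ (Theorem 3.1). This is the main result.
\item We characterize the perturbation radii of such families, and show that in
general no computable function of the distance to the unstable parameters
bounds the error constant (Corollaries 3.1 and 3.2).
\item These conclusions carry over to the LCP constants of \cite{CX06,CX07}
(Theorem 4.1).
\end{itemize}

Section 2 treats the error bound of a fixed stencil, and Section 3 treats
perturbations. Section 4 applies the results to the LCP. Section 5 contains
examples, and Section 6 concludes.

We use the following notation. The norm $\|\cdot\|$ is a $p$-norm,
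$1\le p\le\infty$. The symbol $\circ$ is the componentwise product, $\{\cdot\}$
applied to a real number is its fractional part, and $\Z_n=\Z/n\Z$. A positive
definite matrix satisfies $z^TMz>0$ for $z\ne0$ and need not be symmetric. A
\emph{stencil} on $\Z^d$ with block size $m$ is an operator
\[
(Ax)(s)=\sum_hA[h]\,x(s+h),\qquad x:\Z^d\to\R^m,
\]
with finitely many nonzero $A[h]\in\R^{m\times m}$. It is \emph{scalar} if
$m=1$. Its principal submatrix on $\Omega_N=\{1,\dots,N\}^d$ is $A_N$. A set
$Z\subseteq[0,1]^k$ is \emph{effectively closed} if an algorithm lists open
boxes with rational corners whose union meets $[0,1]^k$ exactly in the
complement of $Z$. The list may be infinite.

\section{Error bound}

Let $A,B$ be stencils, and let $\oa_N$ be the constant in (\ref{eb}) for
$A_N,B_N$. We put $\oa_N=\infty$ if some $A_N-B_ND$ is singular, and
\[
\nu_N=1/\oa_N=\min_D\ \min_{\|x\|=1}\|(A_N-B_ND)x\|.
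\]
The pair $(A,B)$ is \emph{stable} if $\limsup_N\oa_N<\infty$. A stencil $M$ is
stable if the pair (\ref{pair}) is stable.

\subsection{Framework of grid-independent error bounds}

The first two lemmas show that stability is a property of the equation, and
does not depend on a particular estimate or norm.

\begin{lemma}
If $\oa<\infty$, then $\oa$ is the least constant for which (\ref{eb}) holds
for all $x$ and $b$. Equivalently, it is the Lipschitz constant of
$b\mapsto x^*$.
\end{lemma}
\begin{proof}
Given $D$ and $v$, put $x=(D|v|+v)/2$, $x^*=(D|v|-v)/2$ and $b=Ax^*-B|x^*|$.
Then $x-x^*=v$ and $|x|-|x^*|=Dv$. So the residual at $x$ is $(A-BD)v$.
\end{proof}

\begin{lemma}
Stability does not depend on $p$.
\end{lemma}
\begin{proof}
We use the weights of Combes and Thomas \cite{CT}. Suppose that $\oa_N\le C$
for one $p$ and all large $N$. Let $J=A_N-B_ND$, and let $V$ multiply $x(s)$ by
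$\exp(\eta\|s-s_0\|_1)$. Then
\[
\|VJV^{-1}-J\|\le\sum_h\big(\exp(\eta\|h\|_1)-1\big)
\big(\|A[h]\|+\|B[h]\|\big)\le\frac1{2C}
\]
for some $\eta>0$ independent of $N$, $D$ and $s_0$. Hence
$\|VJ^{-1}V^{-1}\|\le2C$, and the $(s,s_0)$ block of $J^{-1}$ has norm at most
$2C\exp(-\eta\|s-s_0\|_1)$. This bounds the absolute row and column sums of
$J^{-1}$, and therefore all its $p$-norms.
\end{proof}

Let $\varrho$ be an integer with $A[h]=B[h]=0$ for $\|h\|_\infty>\varrho$, and
let
\[
\Gamma\ge\sum_h\|h\|_1\big(\|A[h]\|+\|B[h]\|\big),\qquad\Gamma>0.
\]
The next proof adapts the localization of lower norms of band operators in
\cite[Proposition 6]{LS}.

\begin{theorem}
If $N'\ge N>2\varrho$, then
\begin{equation}\label{fs}
|\nu_N-\nu_{N'}|\le\frac{4\Gamma}{N-2\varrho}.
\end{equation}
Thus $\nu_\infty=\lim_N\nu_N$ exists, and $(A,B)$ is stable if and only if
$\nu_N>4\Gamma/(N-2\varrho)$ for some $N>2\varrho$. If it is unstable, then
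$\oa_N\ge(N-2\varrho)/(4\Gamma)$ for all $N>2\varrho$.
\end{theorem}
\begin{proof}
Put $\ell=\lfloor(N-2\varrho+1)/2\rfloor$ and
$\chi(s)=\prod_j\max\{0,\ell-|s_j|\}$. The first difference of one factor has
$2\ell$ nonzero entries, all of modulus $1$. The factor itself has mean
$\ell/2$ on $2\ell$ consecutive points. Therefore
\[
\|\chi(\cdot+h)-\chi\|\le2\|h\|_1\|\chi\|/\ell.
\]
Let $N_1,N_2\ge N$, and let $J=A_{N_1}-B_{N_1}D$ and $x$ attain $\nu_{N_1}$.
For $y\in\Z^d$ put $x_y(s)=\chi(s-y)x(s)$. Then
\[
(Jx_y)(s)=\chi(s-y)(Jx)(s)
+\sum_hJ(s,s+h)\big(\chi(s+h-y)-\chi(s-y)\big)x(s+h).
\]
As a function of the pair $(s,y)$, this has norm at most
$(\nu_{N_1}+2\Gamma/\ell)\|\chi\|$, while $x_y(s)$ has norm $\|\chi\|$. Hence
some $x_y\ne0$ satisfies $\|Jx_y\|\le(\nu_{N_1}+2\Gamma/\ell)\|x_y\|$.

Both $x_y$ and $Jx_y$ are supported in $Q\cap\Omega_{N_1}$, where $Q$ is a cube
of side $2\ell-1+2\varrho\le N$. In each coordinate, $Q$ extends beyond at most
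one end of $\Omega_{N_1}$. So there is a translation $v$ with
$(Q\cap\Omega_{N_1})+v=(Q+v)\cap\Omega_{N_2}$. Translating $x_y$ and the
entries of $D$ on this set gives $\nu_{N_2}\le\nu_{N_1}+2\Gamma/\ell$. Since
$N_1$ and $N_2$ may be interchanged and $\ell\ge(N-2\varrho)/2$, we obtain
(\ref{fs}). The other statements follow on letting $N'\to\infty$.
\end{proof}

\subsection{A criterion for positive semidefinite stencils}

For the pair (\ref{pair}), put $\Lambda=(I+D)/2$. Then
\[
\tfrac12(A_N-B_ND)^T=I-\Lambda+\Lambda M_N^T=:J_N .
\]
Let $z$ be supported in $\Omega_N$, and let $f=z\circ M^Tz$. If a component
$f_j$ is positive, then $z_j$ and $(M^Tz)_j$ have the same sign, and so
$|(J_Nz)_j|\ge\min\{|z_j|,|(M^Tz)_j|\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mono}
z^TM_Nz\le\sum_j\max\{f_j,0\}\le(1+\|M_N\|_2)\,\|J_Nz\|_2\|z\|_2 .
\end{equation}
This gives the familiar fact that uniformly positive definite stencils are
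stable. In the semidefinite case the skew-symmetric part matters, as the
following criterion shows.

\begin{theorem}
Let $M=\sum_iL_i^TL_i+S$, with finitely many stencils $L_i$ and a stencil
$S=-S^T$. Then $M$ is unstable if and only if some bounded nonzero
$z:\Z^d\to\R^m$ satisfies
\begin{equation}\label{wit}
L_iz=0\ \mbox{ for all } i,\qquad z\circ Sz=0.
\end{equation}
\end{theorem}
\begin{proof}
Let $z$ satisfy (\ref{wit}). Let $\Lambda$ equal $1$ on the nonzero components
of $z$ and $0$ elsewhere. Since $M^Tz=-Sz$, we have
$(I-\Lambda+\Lambda M^T)z=0$. Translate $z$ and $\Lambda$ so that
$\|z(s_0)\|_\infty\ge\|z\|_\infty/2$ at a central point $s_0$ of $\Omega_N$.
Take a cutoff $\chi$ supported in $\Omega_N$, with $\chi(s_0)=1$ and Lipschitz
constant $O(1/N)$. Then $\|J_N(\chi z)\|_\infty=O(1/N)\|\chi z\|_\infty$. So
$M$ is unstable for $p=1$, and hence for all $p$.

Conversely, let $M$ be unstable. For each $\eta>0$ there are $N$, $\Lambda$ and
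$z$ supported in $\Omega_N$ with $\|z\|_2=1$ and $\|J_Nz\|_2\le\eta$. Put
\[
\mathcal E(s)=\|f(s)\|_1+\sum_i\|(L_iz)(s)\|_2^2 .
\]
Since $\sum_jf_j=\sum_i\|L_iz\|_2^2$, inequality (\ref{mono}) gives
$\sum_s\mathcal E(s)=2\sum_j\max\{f_j,0\}\le C\eta$, where $C$ depends only on
$M$.

Fix an integer $\ell\ge1$. Call $y$ a peak if
\[
\|z(s)\|_2^2\le\exp(\|s-y\|_1/\ell)\,\|z(y)\|_2^2\quad\mbox{for all }s.
\]
For given $s$, any $y$ that maximizes $\exp(-\|s-y\|_1/\ell)\|z(y)\|_2^2$ is a
peak by the triangle inequality, and the maximum is at least $\|z(s)\|_2^2$.
Summing over $s$ gives $1\le C_\ell\sum_{y\ \rm peak}\|z(y)\|_2^2$. If $\eta$
is small enough in terms of $\ell$, some peak $y$ therefore satisfies
\[
\sum_{\|s-y\|_1\le\ell}\mathcal E(s)\le\|z(y)\|_2^2/\ell .
\]
Put $z_\ell=z(\cdot+y)/\|z(y)\|_2$. As $\ell\to\infty$, a subsequence converges
pointwise. Its limit $z$ satisfies $\|z(s)\|_2\le\|z(0)\|_2=1$, $L_iz=0$ and
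$z\circ M^Tz=0$. This gives (\ref{wit}).
\end{proof}

\section{Perturbation bound}

A \emph{rational family} is a family of pairs
\begin{equation}\label{fam}
A(\epsilon)=A+\sum_{l=1}^k\epsilon_l\Delta A_l,\qquad
B(\epsilon)=B+\sum_{l=1}^k\epsilon_l\Delta B_l,\qquad\epsilon\in[0,1]^k,
\end{equation}
where all the stencils on the right have rational coefficients. Its
\emph{instability set} consists of the $\epsilon$ for which
$(A(\epsilon),B(\epsilon))$ is unstable. By Lemma 2.1, these are the parameters
at which the perturbed AVE has no error bound, and no Lipschitz bound in $b$,
that holds on all large grids. A family
$M(\epsilon)=M+\sum_l\epsilon_l\Delta M_l$ is identified with the family of
pairs (\ref{pair}).

\begin{theorem}
For $Z\subseteq[0,1]^k$, the following statements are equivalent.
\begin{enumerate}
\item[(1)] $Z$ is effectively closed.
\item[(2)] $Z$ is the instability set of a rational family, in some dimension
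and with some block size.
\item[(3)] $Z$ is the instability set of a family $M(\epsilon)$, where $M$ and
$\Delta M_l=-\Delta M_l^T$ are scalar integer stencils on $\Z^3$, and
$M(\epsilon)_N$ is positive definite for all $N$ and $\epsilon$.
\item[(4)] $Z$ is the instability set of a family $M(\epsilon)$, where $M$ and
$\Delta M_l=-\Delta M_l^T$ are integer block stencils on $\Z^2$, and
$M(\epsilon)_N$ is a positive semidefinite $P$-matrix for all $N$ and
$\epsilon\in[0,1]^k$.
\end{enumerate}
\end{theorem}

Most of the work lies in deriving (3) and (4) from (1). In Section 3.1 we
express $\epsilon\in Z$ by local equations on a tiling. In Section 3.2 we turn
these into a symmetric linear system whose coefficients depend on the tiling.
In Section 3.3 we store the tiling in the support of the unknown vector, which
makes the coefficients constant. In these three subsections, $Z$ is a fixed
nonempty effectively closed set.

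\subsection{Local equations for membership in $Z$}

A \emph{tiling system} is the set of all maps from $\Z^2$ to a finite alphabet
that obey given rules on horizontally and vertically adjacent letters. We use
the following theorem of Durand, Romashchenko and Shen \cite[Theorem 1]{DRS}
and of Aubrun and Sablik \cite{AS}, which improves a theorem of Hochman
\cite{Hoch}. General local rules reduce to adjacency rules when blocks are
taken as letters.

\begin{theorem}[\cite{DRS,AS}]
Let $Y$ be the set of two-sided sequences over a finite alphabet that avoid an
algorithmically listed set of words. Then there are a tiling system $X_0$ and a
letter-to-letter map under which the image of $X_0$ consists exactly of the
maps $(s_1,s_2)\mapsto u(s_1)$ with $u\in Y$.
\end{theorem}

We apply it to the set $Y$ of sequences in $\{0,1\}^k$ in which, for every $j$,
the mean of any $j$ consecutive terms lies within $\infty$-distance $1/j$ of
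$Z$. A word is forbidden exactly when a certain compact rational box misses
$Z$. This happens exactly when finitely many of the listed open boxes cover
that box, so the forbidden words can be listed.

To force the density of $u$ to be $\epsilon$, we shall require $\epsilon-u$ to
be the divergence of a bounded flow. The flow cannot be a free real unknown,
since constant flows would give unwanted solutions of the homogeneous problem
(\ref{wit}). We therefore spell out its values in digits.

Fix a number $r$ of \emph{registers} and an integer base $\kappa\ge2$. A
\emph{node} is a pair $\xi=(s,j)\in\Z^2\times\Z_r$, and $s$ is its \emph{site}.
A \emph{layout} gives each node a digit $g(\xi)\in\{0,\dots,\kappa-1\}$ and a
successor node $\pi\xi\ne\xi$, whose site is within $\infty$-distance $1$ of
$s$. A layout consists of finitely many choices at each site. Its \emph{value}
\[
\omega(\xi)=\sum_{i\ge0}\kappa^{-i-1}g(\pi^i\xi)\in[0,1]
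\]
is the unique bounded solution of
\begin{equation}\label{val}
\kappa\,\omega(\xi)=g(\xi)+\omega(\pi\xi).
\end{equation}
A \emph{dyadic square of level $i\ge0$} is a set $Q=2^iy+\{0,\dots,2^i-1\}^2$
with $y\in\Z^2$. We write $Q^+$ for the square of level $i+1$ containing $Q$. A
function on $\Z^2$ \emph{has few values} if it takes at most $c_i=243(i+1)$
values on each dyadic square of level $i$.

\begin{lemma}
There is an absolute constant $r_0$ with the following property. If
$f:\Z^2\to[0,1]$ has few values, then in every base there is a layout with
$r_0$ registers and $\omega(s,0)=f(s)$ for all $s$.
\end{lemma}
\begin{proof}
Choose $i_0$ with $\sum_{i\ge i_0}c_i2^{-i}\le1$. For $i=i_0,i_0+1,\dots$ in
turn, reserve $c_i$ residue classes modulo $2^i$ that are disjoint from all
classes reserved before. The choice of $i_0$ leaves enough classes at each
step.

For each dyadic square $Q$ of level $i$ and each $\theta\in f(Q)$, choose a
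\emph{hub} in $Q$. If $i<i_0$, the choice is arbitrary. If $i\ge i_0$, give
distinct reserved classes modulo $2^i$ to the distinct $\theta\in f(Q)$, and
take the point of $Q$ with both coordinates in the class of $\theta$.

Starting at the hub of $(Q,\theta)$, walk along its row to the left side of
$Q^+$, then to the right side, and then to the column of the hub of
$(Q^+,\theta)$. Follow that column to this hub. The list of visited sites has
between $2^{i+1}$ and $2^{i+3}$ entries. Write each entry between one and four
times in succession, so that the list has exactly $2^{i+3}$ entries. A site
then occurs at most $16$ times in one list.

A given site lies in boundedly many lists of levels below $i_0$. If it lies on
the horizontal part of a list of level $i\ge i_0$, its row determines $i$ and
the reserved class. The site then determines $Q^+$, which leaves at most two
pairs $(Q,\theta)$. If it lies on the vertical part, its column and position
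determine $(Q^+,\theta)$, which leaves at most four pairs. So the total number
of entries at any site is at most an absolute constant $r_0$.

Give every entry its own register at its site, using register $0$ for the first
entry of the list of $(\{s\},f(s))$. The successor of an entry is the next
entry. The successor of the last entry is the first entry of the list of
$(Q^+,\theta)$. Fix an expansion $\theta=\sum_{j\ge1}\theta_j\kappa^{-j}$ of
each value, and give the $j$th entry of a list of level $i$ the digit
$\theta_{2^{i+3}-8+j}$. Complete the layout arbitrarily on unused nodes. The
path of successors from $(s,0)$ reads the digits of $f(s)$ in order.
\end{proof}

We regard $F=(F_1,F_2)$ as a flow of $F_j(s)$ units from $s$ to $s+e_j$. Its
net outflow at $s$ is
\[
\dv F(s)=F_1(s)-F_1(s-e_1)+F_2(s)-F_2(s-e_2).
\]
The next lemma represents a real number by a balanced sequence, as in
\cite{Kari}. Building flows from dyadic squares and rounding them are familiar
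devices from \cite{MU}.

\begin{lemma}
Let $\theta\in[0,1]$ and
$u_\theta(j)=\lfloor j\theta\rfloor-\lfloor(j-1)\theta\rfloor$. There are
$f_1,f_2:\Z^2\to[0,1]$ with few values such that
$3\dv(f_1,f_2)(s)=\theta-u_\theta(s_1)$ for all $s$.
\end{lemma}
\begin{proof}
The centre of a square of level $0$ is its only point. The centre of a square
of level $i\ge1$ is its point with both coordinates congruent to $2^{i-1}$
modulo $2^i$. For each dyadic square $Q$ of level $i$, send $4^i$ units from
its centre to the centre of $Q^+$, first horizontally and then vertically. Let
$H$ be the sum of these flows.

Let $v_2$ be the $2$-adic valuation, with $v_2(0)=\infty$. A horizontal edge in
row $s_2$ is used only by the levels $0$ and $v_2(s_2)+1$. A vertical edge in
column $s_1$ is used only by the level $v_2(s_1)$. Each level uses an edge at
most four times. Thus $H$ is well defined. A coordinate has at most $i+1$
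different valuations on a square of level $i$, so each $H_j$ takes at most
$81(i+1)$ values there. Inflow and outflow cancel for each square of positive
level, so $\dv H=1$.

The flow $H-(s_1,0)$ has divergence zero. Hence it equals
\[
\curl\psi(s)=\big(\psi(s)-\psi(s-e_2),\ \psi(s-e_1)-\psi(s)\big)
\]
for some $\psi:\Z^2\to\R$. Put $F=(\{\theta s_1\},0)+\curl\{\theta\psi\}$. Then
$\dv F=\theta-u_\theta(s_1)$, the entries of $F$ lie in $(-1,2)$, and
$F\equiv\theta H$ modulo $1$. So $F_j$ takes at most three times as many values
as $H_j$ on any set. Take $f_j=(F_j+1)/3$.
\end{proof}

From now on, $r$ is a fixed power of $5$ with $r\ge2k(r_0+1)$. For each
$l=1,\dots,k$, set aside two groups of $r_0$ registers, with first registers
$j_{l1}$ and $j_{l2}$, and two further registers $j_l^+$ and $j_l^-$. All these
registers are distinct. Let $X$ be the tiling system whose elements $\sigma$
consist of an element of $X_0$ and an arbitrary layout, and let $\Sigma$ be its
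alphabet. Each $\sigma\in X$ determines a sequence $u\in Y$ and a value
$\omega$. For a function $w$ on the nodes, write
\[
\dv_lw=\dv\big(w(\cdot,j_{l1}),\,w(\cdot,j_{l2})\big).
\]

\begin{lemma}
For every base $\kappa$, a point $\epsilon\in[0,1]^k$ lies in $Z$ if and only
if some $\sigma\in X$ satisfies
\begin{equation}\label{test}
3\dv_l\omega(s)+u_l(s_1)-\epsilon_l=0\qquad(s\in\Z^2,\ l=1,\dots,k).
\end{equation}
\end{lemma}
\begin{proof}
If $\epsilon\in Z$, then $(u_{\epsilon_1},\dots,u_{\epsilon_k})\in Y$. Lemmas
3.1 and 3.2 supply the layout on the $2k$ groups of registers. Conversely,
average (\ref{test}) over a $j\times j$ square. The divergence telescopes, so
$\epsilon$ is within $6/j$ of the mean of $j$ consecutive terms of $u$. Hence
it is within $7/j$ of the closed set $Z$, for every $j$.
\end{proof}

\subsection{A symmetric linear system}

We split each node into four \emph{cells}. The cells form the group
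$G=\Z^2\times\Z_r\times\Z_4$. On the four cells of a node we use the circulant
matrix and the orthogonal basis
\[
\Pi=\begin{pmatrix}1&-2&3&-2\\-2&1&-2&3\\3&-2&1&-2\\-2&3&-2&1\end{pmatrix},
\qquad
\begin{array}{ll}
\mathbf p_0=(1,1,1,1)^T,&\mathbf p_1=(3,1,-1,-3)^T,\\[2pt]
\mathbf p_2=(1,-3,3,-1)^T,&\mathbf p_3=(1,-1,-1,1)^T.
\end{array}
\]
We have $\Pi\mathbf p_0=0$, $\Pi\mathbf p_1=4\mathbf p_2$,
$\Pi\mathbf p_2=4\mathbf p_1+6\mathbf p_2$ and $\Pi\mathbf p_3=-2\mathbf p_3$.
Write the restriction of $a:G\to\R$ to the node $\xi$ as
\[
a|_\xi=t(\xi)\mathbf p_0+w(\xi)\mathbf p_1+v(\xi)\mathbf p_2
+v'(\xi)\mathbf p_3 .
\]
Then $t(\xi)$ is the mean of $a$ on the node, and
$\frac12(a|_\xi)^T\Pi(a|_\xi)=80wv+60v^2-4v'^2$.

For $\sigma\in X$ and $\epsilon\in[0,1]^k$, consider the formal quadratic form
\begin{align*}
\Phi(a)={}&\sum_\xi\big(80wv+60v^2-4v'^2\big)(\xi)
-\frac{80}{\kappa}\sum_\xi v(\xi)
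\Big(w(\pi\xi)+\frac{g(\xi)}{\kappa}\,t(\pi\xi)\Big)\\
&+\frac1\kappa\sum_{s,l}\big(t(s,j_l^+)-t(s,j_l^-)\big)
\Big(3\dv_lw(s)+\frac{u_l(s_1)-\epsilon_l}{\kappa}\,t(s,j_{l1})\Big).
\end{align*}
Each variable occurs in finitely many terms, so the partial derivatives are
defined. The equations $\partial\Phi/\partial a(x)=0$, $x\in G$, have the form
\begin{equation}\label{sym}
\Pi a+K_{\sigma,\epsilon}\,a=0,
\end{equation}
where $\Pi$ acts on each node separately. The formula for $\Phi$ shows that
$K_{\sigma,\epsilon}$ has the following properties.
\begin{itemize}
\item[(K1)] It is symmetric. It couples only cells in different nodes whose
sites are within $\infty$-distance $1$.
\item[(K2)] The entry for the cells $(s,j,i)$ and $(s',j',i')$ is given by a
fixed rule in terms of $s'-s$, the indices $j,i,j',i'$ and the letters
$\sigma_s,\sigma_{s'}$. The rule is defined for all letters. Its values are
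affine in $\epsilon$ with rational coefficients.
\item[(K3)] These values have modulus at most $C_0/\kappa$, with an absolute
constant $C_0$.
\end{itemize}

\begin{lemma}
Let $\kappa>9r$. Then $\epsilon\in Z$ if and only if, for some $\sigma\in X$,
the system (\ref{sym}) has a bounded solution with $t\equiv1$.
\end{lemma}
\begin{proof}
The system says that the derivatives of $\Phi$ with respect to all of
$t,w,v,v'$ vanish. We evaluate them at a bounded $a$ with $t\equiv1$. The
derivatives in $v'$ vanish exactly when $v'=0$. Those in $w$ vanish exactly
when
\[
\kappa\,v(\xi)=\sum_{\xi':\ \pi\xi'=\xi}v(\xi').
\]
The sum has at most $9r<\kappa$ terms, so this is equivalent to $v=0$. Given
this, the derivatives in $v$ vanish exactly when $\kappa w$ solves (\ref{val}),
that is, when $w=\omega/\kappa$. The derivative in $t(s,j_l^\pm)$ is then
$\pm\kappa^{-2}$ times the left side of (\ref{test}), and the other derivatives
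in $t$ are zero. Now apply Lemma 3.3.
\end{proof}

The principal minors of $\Pi$ of orders $1$, $2$ and $3$ are $1$, then $-3$ or
$-8$, and then $8$. As none is zero, every solution of $y\circ\Pi y=0$ in
$\R^4$ satisfies $\Pi y=0$ and is a constant vector. By compactness, there is a
rational $\eta\in(0,1/4)$ such that, for $y\in\R^4$ with mean $\bar y$,
\begin{equation}\label{rig}
\|y\|_\infty\le1,\quad\max_i\min\{|y_i|,|(\Pi y)_i|\}\le\eta
\quad\Longrightarrow\quad\max_i|y_i-\bar y|\le\tfrac14 .
\end{equation}
Let $E$ be the set of nonzero elements of $G$ whose $\Z^2$-component has
$\infty$-norm at most $2$. We now fix
\begin{equation}\label{const}
\delta=\eta/|E|,\qquad\kappa>\max\{9r,\ 8|E|C_0/\delta\}.
\end{equation}
This also fixes $\Sigma$. There is no circularity, because $r$ does not depend
on $\kappa$.

\subsection{Passing to constant coefficients}

We store a tiling as the graph of a map into a finite cyclic group. Graphs of
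this kind are used for translational tilings by Greenfeld and Tao \cite{GT}.

A \emph{label} consists of a letter in $\Sigma$ and a position in
$\Z_3^2\times\Z_r\times\Z_4$. For $\sigma\in X$, the label of the cell
$x=(s,j,i)$ is $\lambda_\sigma(x)=(\sigma_s,\ s\bmod3,\ j,\ i)$. For $e\in E$,
a pair of labels $(\lambda,\mu)$ is \emph{$e$-admissible} if
\begin{itemize}
\item the position of $\mu$ is that of $\lambda$ plus the image of $e$;
\item their letters are equal when the $\Z^2$-component of $e$ is $0$, and obey
the adjacency rule of $X$ when this component is $\pm e_1$ or $\pm e_2$.
\end{itemize}
In that case $\lambda\ne\mu$, and $(\mu,\lambda)$ is $(-e)$-admissible.

Number the labels $0,\dots,n_0-1$. Put $n=7^{n_0}$,
$\gamma(\lambda)=7^\lambda\in\Z_n$ and
\[
\mathcal P_e=\{\gamma(\mu)-\gamma(\lambda):(\lambda,\mu)
\mbox{ is $e$-admissible}\}.
\]
By uniqueness of expansions in base $7$, a sum of at most three values of
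$\gamma$ determines its terms up to order. In particular, an element of
$\mathcal P_e$ determines its pair $(\lambda,\mu)$.

\begin{lemma}
Let $\varphi:G\to\Z_n$ satisfy $\varphi(x+e)-\varphi(x)\in\mathcal P_e$ for all
$x\in G$ and $e\in E$. Then a translate of $\varphi$, or of
$x\mapsto-\varphi(-x)$, equals $\gamma(\lambda_\sigma(x))$ plus a constant, for
some $\sigma\in X$.
\end{lemma}
\begin{proof}
Call $x,y$ adjacent if $y-x\in E$. There is then a unique $(y-x)$-admissible
pair $(\lambda_{xy},\lambda_{yx})$ with
$\varphi(y)-\varphi(x)=\gamma(\lambda_{yx})-\gamma(\lambda_{xy})$. Summing
around a triangle $x,y,z$ gives the equality of multisets
\[
\{\lambda_{yx},\lambda_{zy},\lambda_{xz}\}
=\{\lambda_{xy},\lambda_{yz},\lambda_{zx}\}.
\]
The two labels of an edge differ, so exactly one of two cases occurs. On the
triangle, the labels depend only on their first index (type 1), or only on
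their second index (type 2).

Let $1,2,3,4$ be mutually adjacent cells, and suppose that $123$ has type 1 and
$124$ has type 2. If $134$ has type 1, then
$\lambda_{24}=\lambda_{14}=\lambda_{13}=\lambda_{12}=\lambda_{42}$. If it has
type 2, then
$\lambda_{32}=\lambda_{31}=\lambda_{41}=\lambda_{21}=\lambda_{23}$. Both are
impossible. Hence all triangles in a set of mutually adjacent cells have the
same type. The cells over a $3\times3$ block of sites are mutually adjacent,
every triangle lies over such a block, and blocks that differ by a unit shift
share a triangle. So all triangles have the same type.

Replacing $\varphi$ by $-\varphi(-\,\cdot\,)$ preserves the hypothesis and
replaces $\lambda_{xy}$ by $\lambda_{-y,-x}$. We may therefore assume type 1.
Given $x$, choose another cell $x'$ at the same site. Every other neighbour $y$
of $x$ is adjacent to $x'$, so $\lambda_{xy}=\lambda_{xx'}=:\lambda(x)$. All
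pairs $(\lambda(x),\lambda(x+e))$ are $e$-admissible. Thus the position of
$\lambda(x)$ is the image of $x$ plus a constant, which a translation removes,
and the letters form an element $\sigma\in X$. Finally, $\varphi(x)$ and
$\gamma(\lambda_\sigma(x))$ have the same differences.
\end{proof}

Define $\tau_e:\Z_n\to\R$ as follows. If $h\notin\mathcal P_e$, let
$\tau_e(h)=\delta$. If $h=\gamma(\mu)-\gamma(\lambda)\in\mathcal P_e$, let
$\tau_e(h)$ be the value that the rule (K2) gives for two cells with labels
$\lambda,\mu$ and displacement $e$. Then $\tau_{-e}(-h)=\tau_e(h)$ and
$|\tau_e(h)|\le\delta$.

For $\zeta:G\times\Z_n\to\R$, put $a(x)=\sum_h\zeta(x,h)$, and let $t$ be the
mean of $a$ on each node, as before. With $R=27n/\eta$, define
\begin{equation}\label{T}
(T_\epsilon\zeta)(x,h)=R\big(a(x)-\zeta(x,h)\big)+(\Pi a)(x)
+\sum_{e\in E}\sum_{h'\in\Z_n}\tau_e(h')\,\zeta(x+e,h+h').
\end{equation}
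This operator is symmetric and commutes with all translations of $G\times\Z_n$.
It is affine in $\epsilon$ with rational coefficients.

\begin{lemma}
A point $\epsilon\in[0,1]^k$ lies in $Z$ if and only if there is a bounded
nonzero $\zeta$ such that $t$ is constant and $\zeta\circ T_\epsilon\zeta=0$.
Every such $\zeta$ has $t\ne0$.
\end{lemma}
\begin{proof}
Let $\epsilon\in Z$, and take $\sigma$ and $a$ from Lemma 3.4. Put
$\zeta(x,h)=a(x)$ for $h=\gamma(\lambda_\sigma(x))$, and $\zeta(x,h)=0$
otherwise. At the former points, $T_\epsilon\zeta$ equals
$(\Pi a+K_{\sigma,\epsilon}a)(x)=0$, as required.

Conversely, scale $\zeta$ so that $\sup_x\|\zeta(x,\cdot)\|_1=1$ and $t\ge0$.
Then $|(\Pi a)(x)|\le8$, and the double sum in (\ref{T}) has modulus at most
$\eta$. Suppose that $\zeta(x,\cdot)$ has $j\ge2$ nonzero entries. Each of them
satisfies $|a(x)-\zeta(x,h)|\le9/R$. Summing gives $(j-1)|a(x)|\le9j/R$, so
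$|a(x)|\le18/R$ and
\[
\|\zeta(x,\cdot)\|_1\le27n/R=\eta .
\]
If $\zeta(x,\cdot)$ has exactly one nonzero entry, the first term of (\ref{T})
vanishes there, so $|(\Pi a)(x)|\le\eta$. In all cases
$\min\{|a(x)|,|(\Pi a)(x)|\}\le\eta$. By (\ref{rig}), $|a(x)-t|\le1/4$ for all
$x$.

Whenever $\|\zeta(x,\cdot)\|_1>\eta$, there is exactly one nonzero entry, and
this norm equals $|a(x)|$. Hence $\sup|a|=1$. It follows that $t\ge3/4$ and
$1/2\le a(x)\le1$ for all $x$. So every $\zeta(x,\cdot)$ has exactly one
nonzero entry, say at $h=\varphi(x)$, and
\begin{equation}\label{red}
(\Pi a)(x)+\sum_{e\in E}\tau_e\big(\varphi(x+e)-\varphi(x)\big)\,a(x+e)=0.
\end{equation}

Sum (\ref{red}) over the four cells of a node. The terms with $\Pi$ cancel.
Each difference outside $\mathcal P_e$ contributes at least $\delta/2$. By (K3)
and (\ref{const}), the other terms have total modulus at most
$4|E|C_0/\kappa<\delta/2$. So every difference lies in $\mathcal P_e$, and
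Lemma 3.5 applies.

The hypotheses on $\zeta$ are invariant under translations. They are also
invariant under $\zeta(x,h)\mapsto\zeta(-x,-h)$, because $T_\epsilon$ is
symmetric and translation invariant. We may therefore assume that
$\varphi(x)=\gamma(\lambda_\sigma(x))$ with $\sigma\in X$. Then (\ref{red}) is
the system (\ref{sym}). Lemma 3.4, applied to $a/t$, gives $\epsilon\in Z$.
\end{proof}

\subsection{Proof of Theorem 3.1}

Each of (3) and (4) implies (2).

Assume (2). Take $p=2$, and choose $\varrho$ and a rational $\Gamma$ that are
valid for all $\epsilon\in[0,1]^k$. For $N>2\varrho$ and a rational open box
$Q$, consider the statement
\[
\nu_N(\epsilon)>4\Gamma/(N-2\varrho)\quad\mbox{for all }
\epsilon\in Q\cap[0,1]^k .
\]
It is a first-order sentence over the reals with rational coefficients, so it
is decidable \cite{Tarski}. Run through all pairs $(N,Q)$, and list $Q$ when
the statement holds. By Theorem 2.1 and the continuity of $\nu_N$, the listed
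boxes cover exactly the stable parameters. This proves (1).

Assume (1). If $Z$ is empty, take $M(\epsilon)=I$. Otherwise we use one more
cyclic factor to make $T_\epsilon$ skew-symmetric. The numbers $r,4,n,3$ are
pairwise coprime, so
\[
\mathcal G=G\times\Z_n\times\Z_3\cong\Z^2\times\Z_m,\qquad m=12rn.
\]
On functions on $\mathcal G$, let $W$ be the unit shift of $\Z_3$, and let
$U_1,U_2,U_3$ be the unit shifts of $\Z^2\times\Z_r$. Let $V$ be the sum of all
translations by elements of $\Z_4\times\Z_n$. Let $T_\epsilon$ act on each of
the three slices indexed by $\Z_3$. Put
\[
L_i=(U_i-I)V\quad(i=1,2,3),\qquad L_4=I+W+W^2,\qquad
S_\epsilon=(W-W^{-1})T_\epsilon .
\]
Then $S_\epsilon$ is skew-symmetric. The equations $L_1z=L_2z=L_3z=0$ say that
$t$ is constant on each slice of $z$.

We claim that, for these operators, (\ref{wit}) has a bounded nonzero solution
exactly when $\epsilon\in Z$. If $\epsilon\in Z$, take $\zeta$ from Lemma 3.6,
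and let $z$ have the slices $\zeta,-\zeta,0$. Conversely, let $z$ be a
solution. Over each point of $G\times\Z_n$, each of $z$, $T_\epsilon z$ and
$S_\epsilon z$ is a triple with sum zero. A nonzero triple of this kind has at
least two nonzero entries. The triples $z$ and $S_\epsilon z$ have disjoint
supports, so one of them is zero. Since $W-W^{-1}$ is injective on triples with
sum zero, one of the triples $z$ and $T_\epsilon z$ is zero. Thus a nonzero
slice of $z$ satisfies the conditions of Lemma 3.6, and $\epsilon\in Z$. This
proves the claim. That slice has $t\ne0$, so $z$ does not have finite support.

For (4), read $M(\epsilon)=\sum_{i=1}^4L_i^TL_i+S_\epsilon$ as a stencil on
$\Z^2$ with block size $m$. By Theorem 2.2 and the claim, its instability set
is $Z$. The matrices $M(\epsilon)_N$ are positive semidefinite. If one were not
a $P$-matrix, some $z\ne0$ supported in $\Omega_N$ would satisfy
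$z\circ M(\epsilon)z\le0$ \cite[Theorem 3.3.4]{CPS}. Summing the components
would give $L_iz=0$ and $z\circ M(\epsilon)z=0$. This would be a finitely
supported solution of (\ref{wit}), which we have excluded.

For (3), identify functions on $\mathcal G$ with functions on $\Z^3$ of period
$m$ in the third coordinate. Choose a representative in $\Z^3$ for each
translation. This lifts $L_1,\dots,L_4$ and the $k+1$ coefficients of
$S_\epsilon$ to scalar stencils that act in the same way on periodic functions.
Replace the lifted coefficients of $S_\epsilon$ by their skew-symmetric parts,
which does not change that action. Put $(L_0z)(s)=z(s)-z(s+me_3)$ and
\[
M(\epsilon)=\sum_{i=0}^4L_i^TL_i+S_\epsilon .
\]
The equation $L_0z=0$ imposes periodicity. So Theorem 2.2 and the claim again
show that the instability set is $Z$. For $z$ supported in $\Omega_N$,
telescoping gives $\|z\|_2\le N\|L_0z\|_2$. Therefore
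\begin{equation}\label{pd}
z^TM(\epsilon)_Nz\ge N^{-2}\|z\|_2^2,
\end{equation}
and $M(\epsilon)_N$ is positive definite.

In both cases we multiply $M(\epsilon)$ by a common denominator to obtain
integer stencils. By Theorem 2.2, this does not change the instability set.
\qed

\begin{remark}
In (3), positive definiteness implies the condition
$\sigma_{\max}(A_N^{-1}B_N)<1$ of \cite{WL} on every grid and for every
$\epsilon$. The symmetric part of $M(\epsilon)$ does not depend on $\epsilon$.
Nevertheless $\oa_N$ is bounded for $\epsilon\notin Z$ and is at least of order
$N$ for $\epsilon\in Z$. By (\ref{mono}) and (\ref{pd}), it is always $O(N^2)$
in the $2$-norm for the constructed family.
\end{remark}

\subsection{The perturbation radius}

Let $k=1$, and suppose that the family is stable at $\epsilon=0$. Its
\emph{perturbation radius} is $\epsilon^*=\min(Z\cup\{1\})$. Thus the error
bound is independent of the grid for each $\epsilon\in[0,\epsilon^*)$. A real
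number is \emph{lower semicomputable} if it is the limit of an increasing
sequence of rationals produced by an algorithm. Let
$\mathcal H\subset\{1,2,\dots\}$ be the halting set, which can be listed but is
not decidable.

\begin{cor}
The perturbation radii of rational families are exactly the lower
semicomputable numbers in $(0,1]$. Each occurs for a family as in Theorem
3.1(3). In particular, one such family has the uncomputable radius
$\sum_{j\in\mathcal H}4^{-j}$.
\end{cor}
\begin{proof}
A rational $\theta\in[0,1)$ is less than $\epsilon^*$ exactly when finitely
many listed intervals cover $[0,\theta]$. So these rationals can be listed.
Conversely, if $\theta\in(0,1]$ is lower semicomputable, then $Z=[\theta,1]$ is
effectively closed.
\end{proof}

\begin{cor}
Each of the following occurs for a one-parameter family as in Theorem 3.1(3).
\begin{enumerate}
\item[(1)] Every rational $\epsilon$ is stable, but the unstable $\epsilon$
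have Lebesgue measure at least $0.99$.
\item[(2)] No algorithm decides, given $j$, whether $\epsilon=1/j$ is stable.
Moreover, for $p=2$ there is no computable $F:\mathbb N\to\mathbb N$ such that
$\lim_N\oa_N(\epsilon)\le F(i)$ whenever
$\operatorname{dist}(\epsilon,Z)\ge1/i$.
\end{enumerate}
\end{cor}
\begin{proof}
For (1), remove from $[0,1]$ an open interval of length $2^{-j}/100$ around the
$j$th rational number. For (2), take
$Z=\{0\}\cup\{1/j:j\notin\mathcal H\}$, which is effectively closed. Then $1/j$
is stable exactly when $j\in\mathcal H$. In that case its distance to $Z$ is at
least $1/(j^2+j)$. If $F$ existed, $\nu_\infty(1/j)$ would be either $0$ or at
least $1/F(j^2+j)$. By (\ref{fs}), $\nu_\infty(1/j)$ can be computed to any
given accuracy. We could then decide $\mathcal H$.
\end{proof}

\begin{remark}
By part (1), there is a fixed finite support in $\Z^3$ for which the stable
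scalar stencils do not form a semialgebraic set. So no finite system of
polynomial inequalities in the coefficients characterizes stability on this
support, even if quantifiers over real variables are allowed. On the other
hand, every perturbation with
$\sum_h(\|\Delta A[h]\|+\|\Delta B[h]\|)<\nu_\infty$ preserves stability. Thus
a safe positive radius can always be computed for a stable rational pair, while
the true radius in a given direction may be uncomputable.
\end{remark}

\section{An application}

For a $P$-matrix $M$, put $J=I-\Lambda+\Lambda M$, where $\Lambda$ ranges over
the diagonal matrices with entries in $[0,1]$. Chen and Xiang introduced
\[
\mu(M)=\max_\Lambda\|J^{-1}\|,\qquad\beta(M)=\max_\Lambda\|J^{-1}\Lambda\|.
\]
The first gives the error bound $\|z-z^*\|\le\mu(M)\|\min\{z,Mz+q\}\|$ for the
LCP (\ref{lcp}) \cite{CX06}. The second governs its perturbation bounds
\cite{CX07}. For the pair (\ref{pair}) we have $A-DB=2J$. So $\mu(M)/2$ is also
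the constant given in \cite{WL} for the second type of AVE, $Ax-|Bx|=b$.

\begin{theorem}
Let $Z\subseteq[0,1]^k$ be effectively closed, and let $M(\epsilon)$ be as in
Theorem 3.1(3) or (4). In any $p$-norm, consider $\mu(M(\epsilon)_N)$,
$\beta(M(\epsilon)_N)$ and the Lipschitz constant of the solution map
$q\mapsto z^*$. All three are bounded in $N$ for $\epsilon\notin Z$, and grow
at least linearly for $\epsilon\in Z$. Conversely, for any rational family
$M(\epsilon)$ whose sections are all $P$-matrices, the set where these
quantities are unbounded is effectively closed.
\end{theorem}
\begin{proof}
Put $\widetilde J=I-\Lambda+M\Lambda=(A-BD)/2$. Then
\[
J^{-1}\Lambda=\Lambda\widetilde J^{-1},\qquad
J^{-1}=I+J^{-1}\Lambda(I-M),\qquad
\widetilde J^{-1}=I+(I-M)J^{-1}\Lambda .
\]
Hence both $\mu(M)$ and $2\oa$ lie between $\beta(M)$ and
$1+\|I-M\|\beta(M)$. If two solutions of the AVE differ by $v$ and their
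absolute values differ by $Dv$, then the vectors $z^*$ differ by $2\Lambda v$
and the vectors $q$ differ by $-2\widetilde Jv$. All $D$ and $v$ occur, by the
proof of Lemma 2.1. So the Lipschitz constant equals $\beta(M)$. Since
$\|I-M(\epsilon)_N\|$ is bounded in $N$, Theorems 2.1 and 3.1 complete the
proof.
\end{proof}

\section{Examples}

The symbol of a scalar stencil is
$\widehat M(\theta)=\sum_hM[h]\exp(\mathrm ih\cdot\theta)$. The first example
explains why the usual test problems show none of the above behaviour.

\begin{example}
Let $M$ be scalar, and either symmetric or supported on
$\{0,\pm e_1,\dots,\pm e_d\}$. Then $M$ is stable if and only if
$\min\operatorname{Re}\widehat M>0$. Sufficiency follows from (\ref{mono}). For
necessity, note that in both cases the minimum is attained at a point $\theta$
where $\widehat M$ is real. In the second case one can take
$\theta\in\{0,\pi\}^d$. If $\widehat M(\theta)\le0$, then
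$z(s)=\cos(\theta\cdot s)$ and $\Lambda=(1-\widehat M(\theta))^{-1}I$ satisfy
$(I-\Lambda+\Lambda M^T)z=0$. The cutoff argument of Theorem 2.2 then gives
instability.

For a family within one of these classes, the stable parameters therefore form
a convex semialgebraic set. The unperturbed test problems of \cite{WL} are
$\operatorname{tridiag}(1,4,-2)$ and the five-point Laplacian plus $4I$. For
them the minimum equals $3$ and $4$, respectively.
\end{example}

\begin{example}
Let $U$ be the shift on $\Z$, and let
$M(\epsilon)=L^TL+(2\epsilon-1)(U-U^{-1})$. For $L=I+U+U^2$, the solutions of
$Lz=0$ have period three and sum zero over a period. Theorem 2.2 and the
argument with triples in Section 3.4 give $Z=\{1/2\}$. For $L=I+U^2$, the
sequence $(\dots,1,0,-1,0,\dots)$ satisfies (\ref{wit}) for every $\epsilon$,
so $Z=[0,1]$. In both families $\min\operatorname{Re}\widehat M=0$ for all
$\epsilon$. Thus the test of Example 5.1 already fails to be necessary for
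pentadiagonal matrices.
\end{example}

\section{Conclusion}

For stencil AVEs, a grid-independent error bound can always be certified on one
finite grid. As a result, the parameters of a rational family at which such a
bound fails form an effectively closed set. We have shown that there is no
other restriction on this set, even for positive definite LCPs with scalar
stencils on $\Z^3$ and skew-symmetric perturbations. This also determines all
possible perturbation radii.

The constructed stencils are very wide, and we make no such claim for any
standard discretization. We do not know whether Theorem 3.1 remains true for
scalar stencils on $\Z^2$ or for block stencils on $\Z$.

\end{document}
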